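# Schauder Bases for C[0,1] Using Smoothed Hats: Sharpness Thresholds and a Rational Mother Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the sharpness $a_n$ of the Softplus function must grow with the level $n$ for its second differences to form a Schauder basis for $C[0,1]$. Once every $a_n$ exceeds an absolute constant, the condition is exactly $\sum 1/a_n<\infty$. We find the corresponding thresholds for SiLU and GELU, which are far lower. We also give a sign test that decides, to first order and outside borderline cases, which perturbations of Schauder's hat generate a basis. The test yields an open set of mother functions, including a rational one.

## 1 Introduction

Schauder's hat is a network of three ReLU neurons, $t(x)=r(x)-2r(x-\frac12)+r(x-1)$, where $r(x)=\max(x,0)$. Replacing $r$ by a smooth activation $\rho$ with sharpness $a$ gives the smoothed hat

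$$q_a(x)=\frac{\rho(ax)-2\rho(a(x-\frac12))+\rho(a(x-1))}{a}.\tag{1}$$

Ganesh, Bose and Rajagopalan (2025, Lemma 2) showed that $1$, $x$ and the Softplus hats $q_{a_n}(2^nx-k)$ form a Schauder basis for $C[0,1]$ when $a_n$ is a suitable multiple of $4^n$. We ask how much of this sharpening is needed. Our basis elements are always whole hats. The distinction matters, since the ungrouped ReLU family in that paper contains $r(2^nx)=2^nx$ for every $n$ and is linearly dependent.

Theorem 1 gives the exact answer. The critical growth is about $n$ for Softplus, $2\ln n$ for SiLU and $\sqrt{8\ln n}$ for GELU. Below the threshold, any finite set of elements can be deleted without losing completeness. The uniform distance from $q_a$ to $t$ has order $1/a$ for all three activations, so it cannot explain these differences. What matters is the size of the hat at the integers (Theorem 2).

The signs of these values matter too. Ganesh et al. ask whether a single smooth function can generate a basis. Theorem 3 gives an explicit test for functions near $t$. Raising the hat slightly can destroy the basis property, while lowering it can make the property stable under all further small perturbations. This produces a rational generator (Theorem 4). We also find the rate at which a fixed sharpness fails (Theorem 5).

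Generators that vanish at the integers give interpolating systems. These have a long history, including the Faber–Schauder type systems of Chanturiya (1972) and the wavelets of Donoho (1992), and we claim no novelty for that case. Petrushev (2000) constructed a basis for $C[0,1]$ of rational functions of bounded degree. Ours uses one generator and no boundary corrections. Filippov and Oswald (1995) studied redundant systems of dilates and translates in $L^p$, $p<\infty$, and we borrow their idea of reducing the error one level at a time. Recent bases built from ReLU networks (Kulbatov et al., 2025; Billner and Schneider, 2026) concern Lebesgue spaces.

Our use of Schauder coefficients for Hölder functions goes back to Ciesielski (1960). The reduction to products of one-level projections follows the multiscale viewpoint of Dahmen (1996), and the one-level formula has the form of a lifting step (Sweldens, 1996).

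## 2 Preliminaries

We write $\|\cdot\|$ for the supremum norm on $[0,1]$ and for the associated operator norms. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\langle x\rangle=1+|x|$.

Let $D_n=\{k2^{-n}:0\le k\le 2^n\}$. The intervals between consecutive points of $D_n$ are the *cells* of level $n$. Let $V_n$ be the space of continuous functions that are affine on each of these cells. Every $f\in C[0,1]$ is an affine function plus the series $\sum c_{n,k}(f)t_{n,k}$, where $t_{n,k}(x)=t(2^nx-k)$ and

$$c_{n,k}(f)=2f\big((k+\tfrac12)2^{-n}\big)-f(k2^{-n})-f\big((k+1)2^{-n}\big).$$

A function belongs to $V_n$ exactly when its coefficients of level at least $n$ vanish.

Given functions $\sigma_n:\mathbb R\to\mathbb R$, we consider the system

$$1,\quad x,\quad \sigma_{n,k}(x)=\sigma_n(2^nx-k)\qquad(n\ge0,\ 0\le k<2^n)\tag{2}$$

in dictionary order. If all $\sigma_n$ equal $\sigma$, we say that $\sigma$ *generates* the system.

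Let $E_N$ be the span of $1$, $x$ and the levels $n<N$. For a linearly independent system, let $\kappa_N$ be the largest norm of a partial sum projection on $E_N$. Such a system is a Schauder basis if and only if it is complete and $\sup_N\kappa_N<\infty$ (Lindenstrauss and Tzafriri, 1977, Prop. 1.a.3). A system is *infinitely redundant* if it remains complete after any finite set of elements is deleted. It is then not a basis in any order.

We measure perturbations by $\|u\|_*$, the least $M$ such that

$$|u(x)|\le M\langle x\rangle^{-2},\qquad |u(x+h)-u(x)|\le M\langle x\rangle^{-2}\sqrt h\qquad(x\in\mathbb R,\ 0\le h\le1).$$

The *leak* of $\sigma$ is

$$L(\sigma)=\sup_{j\in\mathbb Z}\langle j\rangle^2|\sigma(j)|.$$

Since $t$ vanishes on $\mathbb Z$, we have $L(\sigma)\le\|\sigma-t\|_*$. Throughout, $\varepsilon_0$ is a sufficiently small absolute constant.

The three activations are Softplus $\ln(1+e^x)$, SiLU $x/(1+e^{-x})$, and GELU $x\Phi(x)$, where $\Phi$ is the standard normal distribution function.

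## 3 Softplus, SiLU and GELU Bases

The aim of this section is the following theorem.

**Theorem 1.** *There is a constant $a_*$ such that, if $a_n\ge a_*$ for all $n$, the system (2) with $\sigma_n=q_{a_n}$ is a Schauder basis for $C[0,1]$ if and only if*

$$\sum_n\frac1{a_n}<\infty\ \ \text{(Softplus)},\qquad \sum_n e^{-a_n/2}<\infty\ \ \text{(SiLU)},\qquad \sum_n\frac{e^{-a_n^2/8}}{a_n}<\infty\ \ \text{(GELU)}.$$

*If the series diverges, the system is infinitely redundant. For Softplus, this last statement holds whenever $\inf a_n>0$.*

We deduce it from a statement about arbitrary hats.

**Theorem 2.** *Suppose $\varepsilon=\sup_n\|\sigma_n-t\|_*\le\varepsilon_0$, and put $L_n=L(\sigma_n)$.*

*(a) If $\sum L_n<\infty$, then (2) is a Schauder basis.*

*(b) If $\sum L_n=\infty$ and, for every $n$,*

$$\sigma_n(0)-\sum_{j<0}|\sigma_n(j)|\ge\frac{L_n}{10},\qquad \sigma_n(1)-\sum_{j>1}|\sigma_n(j)|\ge\frac{L_n}{10},\tag{3}$$

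*then (2) is infinitely redundant.*

We need three lemmas, all under the assumption $\varepsilon\le\varepsilon_0$. Call an array $b=(b_{m,l})_{m\ge n}$ *regular* if $b_{m,l}=O(2^{-m/4})$. The series $Sb=\sum b_{m,l}\sigma_{m,l}$ then converges uniformly. Let $\omega$ be either the constant $1$ or one of the weights $\omega(x)=\langle2^nx-k\rangle^{-2}$, and put

$$\|b\|_{n,\omega}=\sup_{m\ge n,\ l}\frac{2^{(m-n)/4}|b_{m,l}|}{\omega(l2^{-m})}.$$

Note that $\|Sb\|\le C\|b\|_{n,1}$.

**Lemma 1.** *The Schauder coefficients of $Sb$ on levels at least $n$ form the array $b+Kb$, where $K$ is linear and $\|Kb\|_{n,\omega}\le C\varepsilon\|b\|_{n,\omega}$.*

*Proof.* For $m\ge n$ we have

$$\sum_l\omega(l2^{-m})\langle2^mx-l\rangle^{-2}\le C\omega(x).\tag{4}$$

This is clear if $\omega=1$ or if $d=|2^nx-k|\le2$. Otherwise, the terms with $|2^{n-m}l-k|\ge d/2$ have $\omega(l2^{-m})\le4\omega(x)$. The remaining terms have $\langle2^mx-l\rangle^{-2}\le C4^{n-m}\omega(x)$, and $\sum_l\omega(l2^{-m})\le C2^{m-n}$. This proves (4).

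Let $\|b\|_{n,\omega}=1$ and $F_m=\sum_lb_{m,l}(\sigma_{m,l}-t_{m,l})$. By (4),

$$|F_m(x)|\le C\varepsilon2^{-(m-n)/4}\omega(x).$$

Increments of $F_m$ over a distance $h\le2^{-m}$ satisfy the same bound with an extra factor $(2^mh)^{1/2}$. The weight varies by at most a factor $4$ on a cell of level $n$. Hence, for $p\ge n$,

$$|c_{p,l}(F_m)|\le C\varepsilon\,2^{-(m-n)/4}\min\big(1,2^{(m-p)/2}\big)\,\omega(l2^{-p}).$$

The array $Kb$ consists of the coefficients of $\sum_{m\ge n}F_m$. Summing over $m$ gives the claim. ∎

Let $\mathcal H$ be the space of continuous functions with regular Schauder coefficients. It contains every $V_n$ and every $Sb$. Let $W_n$ be the space of sums $Sb$ of regular arrays on levels at least $n$.

By Lemma 1, $I+K$ is invertible. So for $f\in\mathcal H$ there is exactly one regular array $b$ on these levels with $f-Sb\in V_n$, namely

$$b=(I+K)^{-1}\big(c_{m,l}(f)\big)_{m\ge n}.$$

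We set $P_nf=f-Sb$. This is the projection of $\mathcal H$ onto $V_n$ with kernel $W_n$. Since $W_{n+1}\subset W_n$, we have $P_nP_{n+1}=P_n$.

**Lemma 2.** *The system (2) is complete and linearly independent, and*

$$c\,\kappa_N\le\max_{n\le N}\|P_n|_{V_N}\|\le C\kappa_N.$$

*Proof.* Completeness follows from $\mathcal H=V_0+W_0$.

Write $g\in E_n$ as an affine function plus $Sb$, with $b$ supported on levels below $n$. Lemma 1, started at level $0$, gives

$$\|b\|_{0,1}\le4\cdot2^{n/4}\|g\|+C\varepsilon\|b\|_{0,1}.$$

Thus $\|b\|_{0,1}\le8\cdot2^{n/4}\|g\|$. This proves linear independence. It also shows that the coefficients of $g$ on its last level are at most $C\|g\|$.

For $p\ge n$ we get $|c_{p,l}(g)|=|(Kb)_{p,l}|\le C\varepsilon2^{-(p-n)/4}\|g\|$. The formula for $P_n$ now gives

$$\|g-P_ng\|\le C\varepsilon\|g\|\qquad(g\in E_n).$$

Both $E_n$ and $V_n$ have dimension $2^n+1$. So $P_n:E_n\to V_n$ is a bijection that changes norms by at most a factor $2$.

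Let $g\in E_N$, and let $g_n$ be its partial sum in $E_n$. Then $g-g_n\in W_n$, so $P_ng_n=P_n(P_Ng)$. The norm of $g\mapsto g_n$ is therefore within a factor $4$ of $\|P_n|_{V_N}\|$. A partial sum ending inside level $n$ has norm at most $\|g_n\|+C\|g_{n+1}\|$, by the bound on last-level coefficients. ∎

Put $\widetilde L_n=\sum_{m\ge n}2^{-(m-n)/4}L_m$, so that $L_n\le\widetilde L_n\le C\varepsilon$.

**Lemma 3.** *For $f\in V_{n+1}$ and $x\in D_n$,*

$$P_nf(x)=f(x)-\sum_kc_{n,k}(f)\big(\sigma_n(2^nx-k)+e_n(x,k)\big),\tag{5}$$

*where $e_n$ does not depend on $f$ and $|e_n(x,k)|\le C\varepsilon\widetilde L_n\langle2^nx-k\rangle^{-2}$.*

*Proof.* The projection fixes $V_n$, so it suffices to take $f=t_{n,k}$. Use the weight $\omega(x)=\langle2^nx-k\rangle^{-2}$. By Lemma 1,

$$t_{n,k}-P_nt_{n,k}=\sigma_{n,k}+Sb',\qquad \|b'\|_{n,\omega}\le C\varepsilon.$$

For $x\in D_n$ and $m\ge n$, the number $2^mx-l$ is an integer. Hence $|\sigma_{m,l}(x)|\le L_m\langle2^mx-l\rangle^{-2}$, and (4) gives $|Sb'(x)|\le C\varepsilon\widetilde L_n\omega(x)$. ∎

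*Proof of Theorem 2.* (a) By (5), $\|P_n|_{V_{n+1}}\|\le1+C\widetilde L_n$. Since $P_n=P_nP_{n+1}\cdots P_{N-1}$ on $V_N$ and $\sum\widetilde L_n\le C\sum L_n$, Lemma 2 applies.

(b) Fix $n_0$ and $f_{n_0}\in V_{n_0}$. Given $f_n\in V_n$, define

$$d_k=-f_n(k2^{-n})-f_n((k+1)2^{-n}),\qquad f_{n+1}=f_n+\sum_kd_k\,(t_{n,k}-P_nt_{n,k}).$$

Then $f_{n+1}\in V_{n+1}$ and $f_{n+1}-f_n\in W_n$.

The function $f_n+\sum d_kt_{n,k}$ agrees with $f_n$ on $D_n$ and vanishes on $D_{n+1}\setminus D_n$. By Lemma 3, it differs from $f_{n+1}$ by at most $C\varepsilon\|f_n\|$. Consequently, for every $n>n_0$,

$$|f_n|\le C\varepsilon\|f_n\|\quad\text{on }D_n\setminus D_{n-1}.$$

Each cell of level $n$ has one endpoint in this set and the other in $D_{n-1}$. So $|d_k|\le(1+C\varepsilon)\|f_n\|$ for all $k$. If cell $k$ has the endpoint $x\in D_{n-1}$, then $d_k=-f_n(x)+O(\varepsilon\|f_n\|)$.

At such a point $x$, Lemma 3 gives

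$$f_{n+1}(x)=f_n(x)+\sum_kd_k\,\sigma_n(2^nx-k)+O\big(\varepsilon\widetilde L_n\|f_n\|\big).$$

If $x<1$, the cells to its right contribute $-\sigma_n(0)f_n(x)$ and a term of size at most $\|f_n\|\sum_{j<0}|\sigma_n(j)|$, up to the same error. If $x>0$, the cells to its left contribute the corresponding terms with $\sigma_n(1)$ and $j>1$. At all other points of $D_{n+1}$ we have $|f_{n+1}|\le C\varepsilon\|f_n\|$. Thus (3) yields

$$\|f_{n+1}\|\le\Big(1-\frac{L_n}{10}+C\varepsilon\widetilde L_n\Big)\|f_n\|.$$

Now $\sum_{n\le N}\widetilde L_n\le C\sum_{n\le N}L_n+C$. Since $\varepsilon$ is small and $\sum L_n=\infty$, it follows that $f_n\to0$.

We have shown that $V_{n_0}\subset\overline{W_{n_0}}$ for every $n_0$. The spaces $V_n$ increase and have dense union, while the spaces $W_n$ decrease. So every $W_n$ is dense in $C[0,1]$. ∎

*Proof of Theorem 1.* The difference $\varphi=\rho-r$ equals

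$$\ln(1+e^{-|x|}),\qquad -\frac{|x|}{1+e^{|x|}},\qquad -|x|\Phi(-|x|)$$

for the three activations. It is even and Lipschitz, and both $|\varphi|$ and $|\varphi'|$ are at most $Ce^{-|x|/2}$. For $a\ge1$, the increments of $\varphi(ax)/a$ over a distance $h\le1$ are therefore at most $C\langle x\rangle^{-2}\min(h,1/a)$. This gives

$$\|q_a-t\|_*\le Ca^{-1/2}.\tag{6}$$

By (1), the values $q_a(0)$ and $q_a(1)$ both equal $\lambda(a)=\big(\varphi(0)-2\varphi(a/2)+\varphi(a)\big)/a$. As $a\to\infty$,

$$\lambda(a)\sim\frac{\ln2}{a},\qquad \lambda(a)\sim e^{-a/2},\qquad \lambda(a)\sim\sqrt{\frac2\pi}\,\frac{e^{-a^2/8}}a,$$

respectively. In each case,

$$\sum_{j\ne0,1}\langle j\rangle^2|q_a(j)|\le\frac Ca\sum_{m\ge2}m^2|\varphi(am/2)|=o(\lambda(a)).\tag{7}$$

So for large $a$ we have $L(q_a)=4\lambda(a)$, and (3) holds. Theorem 2 gives the first two assertions.

It remains to treat Softplus with $\inf a_n>0$ and $\sum1/a_n=\infty$. If only finitely many $a_n$ are below $a_*$, we may raise them without affecting infinite redundancy. Otherwise, restrict $n$ to a subsequence on which $a_n\le a_*$.

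The Softplus hat is the convolution of $t$ with a positive probability density. Hence $\Pi_n(x)=\sum_{0\le k<2^n}q_{a_n}(2^nx-k)$ satisfies $\delta\le\Pi_n\le\frac12$ on $[0,1]$, with $\delta>0$ independent of $n$. For continuous $f$, the uniform decay of these hats gives

$$\sum_kf(k2^{-n})\,q_{a_n}(2^nx-k)-f(x)\Pi_n(x)\longrightarrow0\quad\text{uniformly.}$$

So the span of any tail of the system is within $(1-\delta)\|f\|$ of every $f$. By Riesz's lemma it is dense. ∎

*Remarks:* The Softplus schedule $a_n=a_*(n+1)^p$, $p\ge0$, gives a basis exactly when $p>1$. For SiLU with $a_n=a_*+p\ln(n+1)$ the condition is $p>2$. For GELU with $a_n^2=a_*^2+p\ln(n+1)$ it is $p>8$. No constant sharpness, large or small, works for Softplus.

## 4 Bases from One Mother Function

We now take $\sigma_n=\sigma$ for all $n$. If $\sigma\in C_c^\infty(0,1)$ is close to $t$ in $\|\cdot\|_*$, it has no leak, and Theorem 2(a) shows that it generates a basis. If $\sigma$ has any leak, then $\sum L_n$ diverges, and the outcome depends on signs.

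For odd integers $i$, define

$$G(i)=G_\sigma(i)=-2\sigma\Big(\frac{1-i}2\Big)+\sum_{m\ge0}\big(\sigma(-2^mi)+\sigma(1-2^mi)\big),$$

and let $\gamma=\sum_{i\text{ odd}}\max(-G(i),0)$. The numbers $G(i)$ depend linearly on $\sigma$ and vanish for $\sigma=t$. They satisfy $|G(i)|\le CL(\sigma)i^{-2}$.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $\varepsilon=\|\sigma-t\|_*\le\varepsilon_0$ and $L=L(\sigma)$.*

*(a) If $i^2G(i)\ge C_0\varepsilon L$ for all odd $i$, then $\sigma$ generates a Schauder basis.*

*(b) For every $N$,*

$$C_0^{-1}e^{(2\gamma-C_0\sqrt\varepsilon L)N}\le\kappa_N\le C_0\,e^{(2\gamma+C_0\varepsilon L)N}.$$

*In particular, $\sigma$ does not generate a basis if $2\gamma>C_0\sqrt\varepsilon L$.*

The proof changes coordinates on each $V_n$ so that $G$ becomes visible in (5).

We identify $V_n$ with functions on $D_n$, and operators with matrices. For $x\in D_n$ and $y\in D_{n+1}$, the *offset* is the integer $i=2^{n+1}(y-x)$. It is odd exactly when $y\notin D_n$. Let $R$ be the restriction from $D_{n+1}$ to $D_n$.

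We write $O(\delta)$ for a matrix, with rows and columns indexed by $D_n$ or $D_{n+1}$, whose entries are at most $C\delta\langle2^n(y-x)\rangle^{-2}$ in absolute value. Such a matrix has norm at most $C\delta$. By (4), $O(\delta)O(\delta')=O(\delta\delta')$.

**Lemma 4.** *For $0\le\theta\le L$ there are operators $T_n$ on $V_n$ with $\|T_n^{\pm1}\|\le2$ such that*

$$H_n:=T_nP_nT_{n+1}^{-1}=R+Z_n+O(\varepsilon L).$$

*The rows of $H_n$ sum to $1$ and those of $Z_n$ sum to $0$. For $y\ne x$,*

$$Z_n(x,y)=\begin{cases}G(i)-\theta i^{-2}&\text{if $i$ is odd},\\ 3\theta i^{-2}&\text{if $i$ is even}.\end{cases}$$

*The implied constant does not depend on $\theta$.*

*Proof.* Lemma 3 gives $P_n=R+A_n+O(\varepsilon L)$ on $V_{n+1}$, where

$$A_nf(x)=-\sum_kc_{n,k}(f)\sigma(2^nx-k).$$

We have $A_n=O(L)$, and its rows sum to $0$. At an odd offset, its entry is $-2\sigma(\frac{1-i}2)$. At an even offset with $y\notin\{0,1\}$, it is $\sigma(-\frac i2)+\sigma(1-\frac i2)$.

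For distinct $x,y\in D_n$, put

$$B_n(x,y)=\frac{\theta}{(2^n(y-x))^2}-\sum_{m\ge n}A_m(x,y),$$

and choose the diagonal so that the rows of $B_n$ sum to $0$. The offset of a fixed pair doubles at each level, so the series converges and $B_n=O(L)$.

Set $T_n=I+B_n$. The Neumann series gives $T_n^{-1}=I-B_n+O(L^2)$. As $L\le\varepsilon$, we obtain $H_n=R+Z_n+O(\varepsilon L)$ with

$$Z_n=A_n+B_nR-RB_{n+1}.$$

If $y\in D_n$ and $y\ne x$, the two series cancel against $A_n(x,y)$ and leave $4\theta i^{-2}-\theta i^{-2}$. If $y\notin D_n$, then $y$ is not an endpoint, and

$$Z_n(x,y)=\sum_{m\ge n}A_m(x,y)-\theta i^{-2}=G(i)-\theta i^{-2}.$$

The row sums follow from $P_n1=1$ and $T_n1=1$. ∎

*Proof of Theorem 3.* On $V_N$ we have $P_n=T_n^{-1}H_n\cdots H_{N-1}T_N$. By Lemma 2, it suffices to estimate products of consecutive matrices $H_n$.

(a) At nonzero offsets, the error in Lemma 4 has entries at most $C_1\varepsilon Li^{-2}$ for some absolute $C_1$. Take $\theta=C_1\varepsilon L$, which is at most $L$, and $C_0\ge2C_1$. Then every off-diagonal entry of $H_n$ is nonnegative. The diagonal entries are $1+O(L)$ and the rows sum to $1$. So $H_n$ is a stochastic matrix, and every product has norm $1$.

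(b) Take $\theta=0$. A row of $R+Z_n$ consists of numbers $G(i)$ at odd offsets, with $1$ minus their sum on the diagonal. Its $\ell^1$ norm is at most $1+2\gamma$. This proves the upper bound.

For the lower bound we may assume $L>0$ and $\gamma\ge C_2\sqrt\varepsilon L$, with $C_2$ a large absolute constant. Otherwise the claim follows from $\kappa_N\ge1$ once $C_0\ge2C_2$.

Let $J=\lceil\log_2(1/\varepsilon)\rceil$. Let $\mu_{J+1}$ be the unit row vector at $\frac12\in D_{J+1}$, and put $\mu_{n+1}=\mu_nH_n$. We show by induction that

$$\|\mu_{n+1}\|_1\ge(1+2\gamma-C\sqrt\varepsilon L)\|\mu_n\|_1\ge\|\mu_n\|_1,\tag{8}$$

and that $|\mu_n(0)|+|\mu_n(1)|\le\sqrt\varepsilon\|\mu_n\|_1$.

Call the points of $D_{n-J}\setminus\{0,1\}$ *settled*. Any mass of $\mu_n$ outside $D_{n-J}$ was created in the last $J$ steps. Since $H_m-R=O(L)$ and the norms have not decreased, this mass is at most $CJL\|\mu_n\|_1$. Including the endpoints, the unsettled mass is at most $C\sqrt\varepsilon\|\mu_n\|_1$.

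Modify $Z_n$ by setting its unsettled rows to zero. In the settled rows, delete the entries with $|i|\ge2^J$ and adjust the diagonal to keep the row sum zero. Drop the error $O(\varepsilon L)$ as well. Together, these changes alter $\mu_{n+1}$ by at most $C\sqrt\varepsilon L\|\mu_n\|_1$.

Settled points lie at offset at least $2^{J+1}$ from each other and from the endpoints. So the rows of the modified matrix $R+Z_n$ have disjoint supports. Its unsettled rows have norm $1$, and its settled rows have norm at least $1+2\gamma-CL2^{-J}$. Since $\gamma\le CL$, this proves (8), with $C$ independent of $C_2$.

Return to the unmodified matrix. Each endpoint column of $R+Z_n$ has only a diagonal entry, which lies in $[0,1+\gamma]$. Therefore

$$|\mu_{n+1}(0)|+|\mu_{n+1}(1)|\le\sqrt\varepsilon\,(1+\gamma+C\sqrt\varepsilon L)\|\mu_n\|_1.$$

By (8), this is at most $\sqrt\varepsilon\|\mu_{n+1}\|_1$ when $C_2$ is large. The induction is complete.

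For $N>J+1$ we have $\|H_{J+1}\cdots H_{N-1}\|\ge\|\mu_N\|_1$. Iterating (8), and using $\gamma J\le C$ and $\gamma^2\le C\varepsilon L$, gives the lower bound. For $N\le J+1$ it follows from $\gamma J\le C$. ∎

*Remarks:* Suppose $\|u\|_*<\infty$. If $\inf_i i^2G_u(i)>0$, then $t+\eta u$ generates a basis for all small $\eta>0$. If a single $G_u(i)$ is negative, it fails to do so for all small $\eta>0$. Indeed, $G$ has order $\eta$, while the errors in Theorem 3 are $O(\eta^{3/2})$.

## 5 Applications

A nonzero rational function cannot vanish at every integer, so Theorem 2(a) cannot supply a rational generator. Theorem 3 does. Let

$$w(x)=\frac1{1+(2x-1)^2}.$$

**Theorem 4.** *There are absolute constants $\eta_0,c_0,A>0$ such that the following hold for $0<\eta\le\eta_0$.*

*(a) Every $\sigma$ with $\|\sigma-(t-\eta w)\|_*\le c_0\eta$ generates a Schauder basis for $C[0,1]$. No $\sigma$ with $\|\sigma-(t+\eta w)\|_*\le c_0\eta$ does.*

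*(b) Some rational function without real poles generates a Schauder basis.*

*(c) If $q_a$ is the Softplus hat, then $q_a-(A/a)w$ generates a Schauder basis for all large $a$.*

*Proof.* For integers $m\ne0$,

$$w(-m)+w(1-m)=\frac{2m^2+1}{4m^4+1}\le\frac3{5m^2},$$

since the inequality is equivalent to $(2m^2-3)(m^2-1)\ge0$. Also $2w(\frac{1-i}2)=2/(1+i^2)\ge i^{-2}$. Therefore

$$i^2G_w(i)\le-1+\frac35\cdot\frac43=-\frac15.$$

(a) For small $c_0$, we have $i^2G_\sigma(i)\ge\eta/10$ on the first ball and $i^2G_\sigma(i)\le-\eta/10$ on the second. On both, $L\le\varepsilon\le C\eta$. Theorem 3 applies when $\eta_0$ is small.

(b) In the variable $\phi=2\arctan x$, the function $(1+x^2)t(x)$ is Lipschitz and $2\pi$-periodic. Its Fejér means $F_m$ converge uniformly and have bounded Lipschitz constants, so they converge in the Hölder norm of exponent $\frac12$. The functions $F_m(2\arctan x)/(1+x^2)$ are rational without real poles, and they tend to $t$ in $\|\cdot\|_*$. Subtracting $\eta w$ places them in the first ball for large $m$.

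(c) We have $i^2|G_{q_a}(i)|\le C/a$. For a large fixed $A$, the function $\sigma=q_a-(A/a)w$ thus satisfies $i^2G_\sigma(i)\ge A/(10a)$ and $L\le CA/a$. By (6), $\varepsilon\to0$ as $a\to\infty$, so Theorem 3(a) applies. ∎

We finish by describing what happens when the sharpness is held fixed and no correction is made.

**Theorem 5.** *Let $q_a$ be the Softplus, SiLU or GELU hat, and put $\beta(a)=4q_a(0)/\ln2$. For Softplus, $\beta(a)\sim4/a$.*

*(a) For each $\delta>0$ and all sufficiently large $a$, the system generated by $q_a$ satisfies, with $M=2^N$,*

$$c\,M^{(1-\delta)\beta(a)}\le\kappa_N\le C\,M^{(1+\delta)\beta(a)}\qquad\text{for all }N.$$

*(b) For each $0<s<1$ and all sufficiently large $a$, every $s$-Hölder function has exactly one expansion in this system with coefficients $O(2^{-ns})$. Its first $M$ terms have uniform error $O(M^{-s})$.*

*Proof.* (a) Write $\lambda=q_a(0)$. By (7), $G(\pm1)=-\lambda+o(\lambda)$, and the other $|G(i)|$ sum to $o(\lambda)$. Thus $2\gamma=(4+o(1))\lambda$. Since $L=4\lambda$ and $\varepsilon\to0$, Theorem 3(b) gives the claim.

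(b) Choose $s<s'<1$. The proof of Lemma 1, with $n=0$ and $\omega=1$, holds with the exponents $\frac14,\frac12$ replaced by $s,s'$ and with constants depending on them. As in (6), the corresponding norm of $q_a-t$ is $O(a^{s'-1})$. So for large $a$, the operator $I+K$ is invertible on arrays of size $O(2^{-ns})$. The Schauder coefficients of an $s$-Hölder function form such an array, which gives existence and uniqueness. The terms of level $n$ contribute $O(2^{-ns})$ in absolute value, which gives the error bound. ∎

## 6 Conclusion

We found the exact sharpness conditions under which Softplus, SiLU and GELU hats form a Schauder basis for $C[0,1]$ (Theorem 1), and traced them to the values of the hat at the integers (Theorem 2). For a single mother function, the signs of the numbers $G(i)$ govern the basis property to first order (Theorem 3). This gave a rational generator (Theorem 4) and the growth exponent of the partial sum projections at large fixed sharpness (Theorem 5).

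The sign test does not settle the borderline case in which $G\ge0$ but $\inf_i i^2G(i)=0$, apart from generators with no leak. In particular, it does not certify any generator with exponential decay and nonzero leak. We therefore leave the following question open: can a finite sum of Softplus neurons generate a Schauder basis for $C[0,1]$?
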